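# Quartic Width Is Necessary and Sufficient for Training Deep ReLU Networks on a Sequence of Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent fits any separated training set with a deep ReLU network that is wide enough and freshly initialized. We determine how long this guarantee lasts when one network is trained on many sets in succession. At every fixed depth, the worst-case answer for width $m$ is $m^{1/4}$ tasks, up to logarithmic factors. Shorter sequences are all fitted at the single-task rate. On the other hand, an explicit sequence of $O(m^{1/4})$ one-example tasks with labels in $\{0,\pm1\}$, chosen without seeing the weights, drives the predictions to order $\sqrt m$. It also nearly empties the "gradient regions" of a prescribed pair of inputs, on which gradient descent then stalls. The proof reduces the nonlinear part of the dynamics to one-dimensional motions of the network's ReLU kinks. It also shows that the factor $\phi^{-4}$ in the theorem of Zou and Gu (2019), where $\phi$ is the data separation, is optimal at every depth.

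## 1 Introduction

Gradient descent (GD) from Gaussian initialization finds global minima of sufficiently wide deep networks (Allen-Zhu et al., 2019; Du et al., 2019; Zou et al., 2020). For $n$ inputs at mutual distance at least $\phi$, Zou and Gu (2019) showed that width $\tilde\Omega(n^8\phi^{-4})$ suffices at any fixed depth. Their argument has two parts. Hidden nodes in certain *gradient regions* keep the gradient large, and the training trajectory is too short to disturb these nodes. Later work reduced the dependence on $n$ in related settings (Nguyen, 2021; Noy et al., 2021).

These theorems concern a network that has never been trained. Experiments show that networks trained on one task after another can lose their ability to fit data (Lyle et al., 2023; Dohare et al., 2024). Existing theory explains parts of this *loss of plasticity*. Joudaki et al. (2026) describe invariant manifolds that trap GD, and Prakash et al. (2026) relate failure to a degenerate kernel in a linearized network. Zhao et al. (2026) prove slow adaptation for a network with two nodes, and Zhang et al. (2026) show that label noise drives two-layer linear networks out of the kernel regime. In the other direction, arXiv:2612.25645 finds that the effect disappears for two-layer networks at infinite width. None of these results determines how many tasks a deep ReLU network of a given width is guaranteed to fit.

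Adding up $K$ trajectory lengths, each of order $m^{-1/2}$, suggests that width $K^2$ should suffice for $K$ tasks. We show that this is false and that the correct order is $K^4$. Our contributions are the following.

- Width $\tilde\Omega(K^4n^8\phi^{-4})$ suffices for any $K$ tasks. This half is a short combination of known tools.
- Our main result is the converse. A fixed sequence of $O(m^{1/4})$ tasks breaks the network with high probability, at every depth and however long each task is trained.
- For a single task, the exponent of $\phi$ in the theorem of Zou and Gu cannot be improved.

| | Tasks | Width | Outcome |
|---|---|---|---|
| Zou and Gu (2019) | $1$ | $\tilde\Omega(n^8\phi^{-4})$ | linear convergence |
| Theorem 3.3 | $K$ | $\tilde\Omega(K^4n^8\phi^{-4})$ | same rate on every task |
| Theorem 3.4 (fixed small $\phi$) | $K$ | $cK^4$ | loss of order $m$; GD stalls |
| Theorem 3.6 | $1$ | $c\phi^{-4}$ | GD stalls |

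*Table 1: Width conditions for deep ReLU networks of fixed depth.*

**Notation.** The constants $c,C>0$ depend only on the depth $L$ and on the parameter $\mu$ of Assumption 3.1. They may change from line to line unless they carry a subscript. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. A tilde hides powers of $\log m$.

## 2 Problem setup and algorithms

We use the model of Allen-Zhu et al. (2019) and Zou and Gu (2019) with scalar output and $L\ge1$ hidden layers of width $m$:
$$f_W(x)=v^\top\sigma\big(W_L\,\sigma(\cdots\sigma(W_1x)\cdots)\big),\qquad \sigma(z)=\max\{z,0\},\quad\sigma'(0)=0 .$$
A *task* is a finite set of examples $(x_i,y_i)_{i\le n'}$, with loss $\mathcal L(W)=\frac1{2n'}\sum_i(f_W(x_i)-y_i)^2$. A *stream* is a finite sequence of tasks, fixed before the initialization is drawn.

> **Algorithm 1 (GD on a stream).** Draw the entries of $W^{(0)}_1,\dots,W^{(0)}_L$ independently from $N(0,2/m)$, and draw $v\sim N(0,I)$. For each task in turn, perform $T$ steps $W\leftarrow W-\eta\nabla\mathcal L(W)$ with $\eta=\gamma/m$, starting from the current weights. The vector $v$ is not trained.

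## 3 Main theory

**Assumption 3.1.** All inputs lie in $\mathcal X=\{x\in\mathbb R^d:\|x\|=1,\ x_d=\mu\}$, where $d\ge3$ and $0<\mu<1$. All labels lie in $[-1,1]$.

**Assumption 3.2.** Each task has at most $n$ inputs, at mutual distance at least $\phi\in(0,1]$.

### 3.1 Quartic width is sufficient

**Theorem 3.3.** Fix a stream of $K$ tasks satisfying Assumptions 3.1 and 3.2. Let $\gamma\le c$, $T\geq 1$ and
$$m\ge CK^4n^8\phi^{-4}\log^7m .$$
With probability at least $1-1/m$, every step multiplies the loss of the current task by at most $1-c\gamma\phi/n^2$. Moreover, every task starts with loss at most $Cm^{1/4}$, and the losses at all $KT$ steps sum to at most $CKn^2\log m/(\gamma\phi)$.

### 3.2 Quartic width is necessary

**Theorem 3.4.** Let $x,x'\in\mathcal X$ be any two inputs with $\phi=\|x-x'\|\in[Cm^{-1/4},c]$. There is a deterministic stream of
$$K\le C\big(m^{1/4}+\phi^{-1.005}\big)$$
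one-example tasks, with inputs in $\mathcal X$ and labels in $\{0,\pm1\}$, such that the following holds with probability at least $1-1/m$ for all $0<\gamma\le1/L$ and $T\ge1/(\gamma L)$.

(a) The last task of the stream starts with loss at least $cm\phi^4$.

(b) After the stream, at most $C\phi^{1.005}m$ hidden nodes are active on exactly one of $x,x'$, and
$$\|\nabla f_W(x)-\nabla f_W(x')\|^2\le m\phi^{1.004}.$$

(c) If GD continues on the inputs $x,x'$ with any labels in $[-1,1]$, its loss stays between $cm\phi^4$ and $Cm\phi^4$ for $\phi^{-1.005}/\gamma$ steps.

At initialization both quantities in (b) are at least $cm\phi$. Under the width condition of Zou and Gu, a fresh network halves the loss in (c) every $O(1/(\gamma\phi))$ steps.

**Remark 3.5.** The two theorems match under a common criterion. Fix a small $\gamma$, and take $n=2$, $\phi=(\log m)^{-300}$ and $T=\lfloor\phi^{-1.005}/\gamma\rfloor$. For large $m$, in any stream of at most $m^{1/4}/(\log m)^{302}$ tasks, every task ends with loss at most $1/m$. Yet some stream of $Cm^{1/4}$ tasks ends with loss $\tilde\Omega(m)$.

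They also match for online gradient descent, where $n=T=1$. Over $K\le m^{1/4}/\log^2m$ rounds, the cumulative loss is $O(K\log m)$. Now apply Theorem 3.4 with constant $\phi$, repeating each example $\lceil1/(\gamma L)\rceil$ times. Within $O(m^{1/4})$ rounds, a single round has loss $\Omega(m)$. This effect is purely nonlinear: for the linearized network, the proof of Theorem 3.3 gives the cumulative bound for every $K$.

**Theorem 3.6.** There is a constant $c_0>0$ with the following property. Let $m\ge C$ and $\gamma\le 1/L$, and consider one task with two inputs at distance $\phi=c_0m^{-1/4}$ and labels $+1,-1$. With probability at least $1-1/m$, its loss is at least $1/8$ during the first $\phi^{-1.005}/\gamma$ steps.

Hence the iteration complexity of Zou and Gu, which is linear in $1/\phi$, cannot hold at all widths above $\phi^{-4+\epsilon}$ for any $\epsilon>0$.

**Remark 3.7.** These are worst-case results at fixed depth. Theorems 3.4 and 3.6 show a stall that outlasts the single-task iteration bound, and do not show that GD never converges. We have not optimized the exponent $1.005$, and we make no optimality claim about $n^8$.

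## 4 Proof of the main theory

This section proves Theorem 3.4 from five lemmas, which are established in Appendix B. Appendix A proves the other two theorems.

### 4.1 Overview of the technical contributions

Along a short arc of inputs, each hidden node switches on or off at one point, its *kink*. The nodes with kinks between two inputs play the role of the gradient regions for that pair. Pushing the two outputs apart moves these kinks, and by sliding the pair we can carry kinks along an arc of length $\rho$. This leaves behind a slope of order $\rho\sqrt m$.

Training on a short subinterval cannot quickly erase that slope, because it moves only the kinks inside the subinterval. Two examples with label zero therefore keep producing residuals of order $\rho^2\sqrt m$. We use these residuals to repeat the process elsewhere, on an arc four times as long. Unit labels start the recursion at $\rho\approx m^{-1/4}$, and each stage costs $O(1/\rho)$ tasks.

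Kink dynamics were studied for shallow univariate networks by Williams et al. (2019) and Holzmüller and Steinwart (2022). The new ingredients here are the decoupling of kinks in a deep network and the amplification across scales.

**Sites and kicks.** By rotation invariance we may take $d=3$, so that $\mathcal X$ is a circle. Choose two points a quarter turn apart, called *sites*. Let $x_s(t)$, $s\in\{1,2\}$, be the arclength parametrizations starting from them.

Put $F=f/\sqrt m$, and call $F(x)-y/\sqrt m$ the *residual* of $(x,y)$. A step of GD is
$$W\leftarrow W+\sum_iu_i\nabla F(x_i),\qquad u_i=-\frac\gamma{n'}\big(F(x_i)-y_i/\sqrt m\big).$$
We call $u_i$ a *kick* at $x_i$. The *size* of a collection of kicks is $\sum|u|$. We write $q_s$ for the signed sum of all kicks so far at points $x_s(t)$.

A finite run from the initialization, with $\gamma\le1/L$ and labels in $[-1,1]$, is *$\rho$-admissible* if:

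- each step uses one or two inputs $x_s(t)$, with a common $s$ and with $t\in[0,\rho]$;
- the kicks have total size at most $\rho^{0.99}$.

Let $m^{-0.26}\le\rho\le c$ and $\tau=\rho^{1.01}$. The lemmas below hold for all $\rho$-admissible runs simultaneously, on an event $\mathcal E_\rho$ of probability at least $1-m^{-2}$. The notation $o(\cdot)$ refers to $\rho\to0$, uniformly in $m$, $\gamma$, $T$ and the run.

**Decoupling of the kinks.** Fix a site $s$ and a node $j$ in layer $l(j)$. At $(W^{(0)},x_s(0))$, let $z^s_j$ be its preactivation and $a_j^s$ the $t$-derivative of that preactivation. Let $g^s_j$ be the derivative of $F$ with respect to the node's output. Define its initial kink, mobility and weight by
$$\chi^0_j=-z^s_j/a^s_j,\qquad\lambda_j=l(j)\,g^s_j/|a^s_j|,\qquad w_j=g^s_j|a^s_j| .$$
Let $\iota_j(t)$ indicate that, at the current weights, node $j$ is active on $x_s(t)$ if $a_j^s>0$, or inactive if $a^s_j<0$. Starting from $\chi_j=\chi_j^0$, each kick $u$ at $x_s(t)$ updates
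$$\chi_j\leftarrow\chi_j-\lambda_j\,u\,\iota_j(t). \tag{4.1}$$

**Lemma 4.1 (Initial kinks).** Let $I\subset[-2\rho,2\rho]$ be an interval and let $\lambda_*>0$.

(a) At most $C(|I|+\tau)m$ nodes have $\chi^0_j\in I$. At most $C(\lambda_*\rho+\tau)m$ have both $|\chi_j^0|\le2\rho$ and $|\lambda_j|\le\lambda_*$.

(b) We have
$$\sum_{\chi^0_j\in I}w_j=o(\rho),\qquad\sum_{\chi^0_j\in I}|w_j|\le C_1|I|+o(\rho),\qquad\sum_{\chi^0_j\in I,\ \lambda_j\le-1}|w_j|\ge c_1|I|-o(\rho).$$

(c) Any $O(\rho^{1.005}m)$ nodes have $\sum|w_j|=o(\rho)$.

**Lemma 4.2 (Outputs).** Throughout an admissible run, $|q_s|$, every kick, and $|F(x_s(t))|$ for $t\in[0,\rho]$ are at most $C\rho^{1.31}$ in absolute value. A step with kicks $u_i$ at site $s'$ changes $F(x_s(t))$ by $\sum_i(H_{ss'}+O(\rho^{0.32}))u_i$. Here $H_{11}=H_{22}=L/2$ and $H_{12}=H_{21}=\kappa L/2$, for a constant $\kappa\in(0,1)$.

**Lemma 4.3 (Decoupling).** Fix an admissible run and a site $s$. Among the nodes with $|\chi_j^0|\le2\rho$ there is a set $\mathcal M$, omitting at most $C\tau m$ of them, with the following properties.

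(a) For $j\in\mathcal M$ we have $|\lambda_j|\le L\rho^{-0.015}$. The rule
$$\iota_j(t)=\mathbf 1\{t>\chi_j\}\quad\text{whenever }|t-\chi_j|>\tau \tag{4.2}$$
holds at all kicks at site $s$, except for kicks of total size at most $\rho^{1.05}$.

(b) At the end of the run, for each $t\in[0,\rho]$, the following holds for all but $C\tau m$ nodes. If $j\in\mathcal M$, then (4.2) holds. If $j\notin\mathcal M$, its activation state is the same as at $(W^{(0)},x_s(0))$.

(c) At the end of the run, for almost every $t\in[0,\rho]$,
$$\partial_tF(x_s(t))=\sum_{j\in\mathcal M}w_j\big(\iota_j(t)-\mathbf 1\{t>\chi_j^0\}\big)+o(\rho),\qquad|\partial_tF(x_s(t))|\le C_0\rho. \tag{4.3}$$

(d) If at most $\zeta m$ nodes have different activation states on $x_s(t)$ and $x_s(t')$, where $t,t'\in[0,\rho]$ and $\tau\le\zeta\le\frac12$, then
$$\|\nabla F(x_s(t))-\nabla F(x_s(t'))\|^2\le C\zeta\log(1/\zeta).$$

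A *phase on $I=[p,p']$* is a stretch of steps in which every kick at site $s$ has $t\in I$. Kicks at the other site are unrestricted. The phase is *driven with total $Q$* if $|I|\ge10\tau$ and:

- all its kicks at site $s$ are at $p$ or $p'$, and those at $p'$ sum to $Q$;
- the negative kicks at $p'$ and the positive kicks at $p$ have total size at most $\rho^{1.05}$.

**Lemma 4.4 (Motion of kinks).** Let $j\in\mathcal M$, and consider a phase on $I$.

(a) If $\chi_j$ starts more than $2\tau$ from $I$, it moves by at most $\tau$. Otherwise it stays within $3\tau$ of $I$.

(b) If the phase is driven and $\lambda_j<0$, then $\chi_j$ never goes more than $\tau$ to the left of its starting point. If in addition it starts at or beyond $p+3\tau$ and $|\lambda_j|Q\ge2|I|$, it ends at or beyond $p'-2\tau$. The mirror statements hold for $\lambda_j>0$.

**Driving one site from the other.** A *source* is a pair of labeled examples $\xi,\xi'$ at the site other than $s$. A *cycle on $[p,p']$* consists of the four one-example tasks
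$$\xi',\qquad(x_s(p'),0),\qquad\xi,\qquad(x_s(p),0),$$
each trained for $T\ge1/(\gamma L)$ steps. Let $2V$ be the residual of $\xi'$ minus that of $\xi$, and let $2U=F(x_s(p'))-F(x_s(p))$.

**Lemma 4.5 (Driving).** There is a constant $c_*>0$ with the following property. Suppose that during consecutive cycles of an admissible run,
$$0<V_-\le V\le V_+,\qquad|U|+\rho^{0.32}V_+\le c_*V_- .$$
Put $\varepsilon_i=C(1-c)^i\rho^{1.31}$. In the $i$-th cycle, even if it is incomplete, the four residuals and the total size of the kicks are at most $CV_++\varepsilon_i$ in absolute value. The kicks within one task share a sign, and their size is at most $C$ times the magnitude of the task's initial residual.

In a complete cycle, the kicks at $p'$ sum to at least $cV_--\varepsilon_i$, and those at $p$ sum to at most $-cV_-+\varepsilon_i$. In particular, if $p'-p\ge10\tau$, then $N$ complete cycles form a driven phase with $Q\ge cNV_--C\rho^{1.31}$.

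### 4.2 Proof of Theorem 3.4

**Step (i) The stream.** Set
$$\delta=\min\{1/8,\ c_1/(48C_1)\},\qquad c_2=c_1\delta/16,\qquad M=\lceil8C_0/(c_*c_2)\rceil .$$
Let $\ell\in[\phi,2\phi]$ be the arc distance from $x$ to $x'$. Define scales $r_i=4^{i-S}\cdot4M\ell$ for $0\le i\le S$, with the integer $S$ chosen so that
$$m^{-1/2}/16<c_2r_0^2\le m^{-1/2}.$$
The assumption on $\phi$ gives $1\le S\le\log m$ and makes all scales as small as needed. We work on $\bigcap_{i=1}^S\mathcal E_{r_i}$, which has probability at least $1-1/m$.

Stage $i=1,\dots,S$ acts on a site $s_i$, and the sites alternate. With $\ell_i=r_i/(4M)$, define
$$I_{i,h}=\big[r_i/4+(h-1)\ell_i,\ r_i/4+(h+1)\ell_i\big],\qquad B_i=\big[3r_i/4,\ (3/4+\delta)r_i\big].$$
Position the sites so that $x,x'$ are the endpoints of the middle half of $I_{S,1}$ at site $s_S$. The stages are as follows.

- The source of stage 1 is the point $t=0$ of the other site, with label $+1$ in $\xi$ and $-1$ in $\xi'$.
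- The source of stage $i\ge2$ consists of the endpoints of $B_{i-1}$ at site $s_{i-1}$, both with label $0$. The right endpoint is $\xi'$.
- Stage $i<S$ runs $\lceil A/r_i\rceil$ cycles on each of $I_{i,1},\dots,I_{i,3M-1}$ in this order, where $A$ is a large constant.
- Stage $S$ runs $\lceil r_S^{-1.005}\rceil$ cycles on $I_{S,1}$.

The number of tasks is at most $C\sum_ir_i^{-1}+Cr_S^{-1.005}\le C(m^{1/4}+\phi^{-1.005})$.

**Step (ii) Each stage supplies the next.** We prove by induction that during stage $i$ the run is $r_i$-admissible and
$$c_2r_{i-1}^2\le V\le Cr_i^2. \tag{4.4}$$
For $i<S$, we also prove that the kicks of stage $i$ have size at most $Cr_i$, and that its phases are driven with $Q\ge4\ell_i$.

Put $\rho=r_i$, and consider any time in stage $i$ up to which the run is $\rho$-admissible. If $i=1$, then $V=m^{-1/2}$ and (4.4) holds. If $i\ge2$, the upper bound follows from (4.3).

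For the lower bound, write $r=r_{i-1}$ and $B=B_{i-1}$. The history of site $s_{i-1}$ consists of one possibly empty phase on $[0,r/16]$, then $3M-1$ driven phases, and then the current phase on $B$. Apply Lemmas 4.3 and 4.4 to this history at scale $\rho$, and consider (4.3) for $t\in B$. By Lemma 4.1(c), the exceptions to (4.2) contribute $o(\rho)$.

*Negative terms.* If $w_j>0$ and $\chi_j^0<\min B-C\tau$, Lemma 4.4 shows that $\chi_j$ remains more than $\tau$ to the left of $B$, so its term is zero. If $w_j>0$ and $\chi^0_j>\max B$, its term is nonnegative whatever the value of $\iota_j(t)$. The case $w_j<0$ is symmetric. Thus negative terms arise only when $\chi_j^0$ is within $C\tau$ of $B$. Their total magnitude is at most $C_1\delta r+o(r)$.

*Positive terms.* Suppose $\lambda_j\le-1$ and $\chi_j^0\in[r/3,r/2]$. Consecutive intervals $I_{i-1,h}$ overlap in length $\ell_{i-1}\gg\tau$. By Lemma 4.4(b) and induction on $h$, the kink is at or beyond $\max I_{i-1,h}-2\tau$ after the $h$-th driven phase. It thus reaches $r-2\tau$, and by Lemma 4.4(a) it then stays well to the right of $B$. Its term equals $|w_j|$. These terms total at least $c_1r/6-o(r)$.

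Consequently $\partial_tF\ge c_1r/8$ on $B$. Integrating gives $V\ge c_2r^2$, which proves (4.4).

At site $s_i$, (4.3) gives
$$|U|\le C_0r_i\ell_i=4C_0r_{i-1}^2/M\le c_*c_2r_{i-1}^2/2 .$$
So Lemma 4.5 applies with $V_-=c_2r_{i-1}^2$ and $V_+=Cr_i^2$. Including the geometric sum over earlier stages, the kicks so far have size at most $C\rho$ if $i<S$, and at most $C\rho^{0.995}$ if $i=S$. One more step adds at most $C\rho^{1.31}$, so the run remains admissible through the whole stage.

Lemma 4.5 also gives $Q\ge4\ell_i$ for $i<S$ once $A$ is large, and $Q\ge c\rho^{0.995}$ for $i=S$. This completes the induction.

The kicks of the very last task have size at least $cr_S^2$, so its initial residual has magnitude at least $c\phi^2$. This proves (a).

**Step (iii) The gradient regions are emptied.** Put $\rho=r_S$ and $I=I_{S,1}$, and let $I'$ be the middle half of $I$. Continue with GD on $x,x'$, which is a phase on $I'$. Consider any time from the end of the stream onward at which the run is still admissible.

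Discard from $\mathcal M$ the nodes with $|\lambda_j|Q<2|I|$, and those with $\chi_j^0$ within $5\tau$ of an endpoint of $I$. By Lemma 4.1(a), this discards at most $C\rho^{1.005}m$ nodes.

By Lemma 4.4, each remaining kink that began outside $I$ is still on the same side of $I$. Each one that began inside $I$ is within $C\tau$ of its right endpoint if $w_j<0$, and of its left endpoint if $w_j>0$. None is within $\tau$ of $I'$. Lemma 4.3(b) and (d) now give (b).

For $t\in I'$, these nodes contribute nonnegative terms to (4.3), apart from the exceptions to (4.2). Those with $\lambda_j\le-1$ that began in the first quarter of $I$ contribute at least $c_1\ell/2-o(\rho)$. Hence
$$c\phi^2\le|F(x)-F(x')|\le C\phi^2 .$$

Write the two residuals as $Y\pm Z$. Since $\phi\ge Cm^{-1/4}$, the labels affect only the constants, and $c\phi^2\le|Z|\le C\phi^2$. The two kicks of a step are $-\gamma(Y\pm Z)/2$. By Lemma 4.2, the next value of $Y$ satisfies
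$$|Y^+|\le(1-c\gamma)|Y|+C\gamma|Z| . \tag{4.5}$$
At the end of the stream, $|Y|\le C\phi^2$ by Lemma 4.5 and (4.3). By (4.5), such a bound persists.

The kicks of $\phi^{-1.005}/\gamma$ steps therefore have size at most $C\rho^{0.995}$, and the run stays admissible throughout them. The loss is $m(Y^2+Z^2)/2$, which proves (c). ∎

## 5 Conclusions and future work

The convergence guarantee for a deep ReLU network of width $m$ lasts for $\tilde\Theta(m^{1/4})$ tasks in the worst case. It can end while the weights are still close to their initial values, because training removes the few nodes on which the gradient lower bound depends. Two questions remain. Is the joint dependence $(K/\phi)^4$ optimal? Can a stream of similar length prevent a deep network from ever converging?

## A Proof of the Main Theory

### A.1 Proof of Theorem 3.3

We combine the bound of Zou and Gu with a squared-distance potential, as used by Cao and Gu (2019), Ji and Telgarsky (2020) and Chen et al. (2021).

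Let $\omega=(m\log m)^{-3/8}$. The width condition implies $\omega\le c\phi^{3/2}n^{-3}\log^{-3/2}m$. Under this condition, two published results hold for a fixed task, with failure probability $\exp(-m^{\Omega(1)})$, for all $W,W'$ within distance $\omega$ of $W^{(0)}$.

The first is the gradient lower bound (Zou and Gu, 2019, Lemma 4.1):
$$\|\nabla\mathcal L(W)\|^2\ge cm\phi\,\mathcal L(W)/n^2. \tag{A.1}$$
The second is near-linearity (Cao and Gu, 2019, Lemma 4.1):
$$|f_{W'}(x_i)-f_W(x_i)-\langle\nabla f_W(x_i),W'-W\rangle|\le C\omega^{1/3}\sqrt{m\log m}\,\|W'-W\|. \tag{A.2}$$
Gaussian norm and tail bounds also give $\|\nabla f_W(x_i)\|\le C\sqrt m$ in this ball, and $|f_{W^{(0)}}(x_i)|\le C\sqrt{\log m}$. By a union bound, all these hold for every task with probability at least $1-1/m$. In particular, $\mathcal L\le C(m\omega^2+\log m)\le Cm^{1/4}$ in the ball.

If a step starts and ends in the ball, (A.1) and (A.2) give
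$$\mathcal L^+\le\mathcal L-\eta\|\nabla\mathcal L\|^2\Big(1-C\omega^{1/3}n\sqrt{\log m/\phi}-C\gamma\Big)\le(1-\alpha)\mathcal L,\qquad\alpha=c\gamma\phi/n^2 .$$

Taking $W'=W^{(0)}$ in (A.2) shows that $\langle\nabla f_W(x_i),W-W^{(0)}\rangle$ is within $B=C\sqrt{\log m}$ of $f_W(x_i)-y_i$. Also $\eta\|\nabla\mathcal L\|^2\le\mathcal L$. So a step starting in the ball increases $\|W-W^{(0)}\|^2$ by at most
$$\eta\big(-3\mathcal L+3B\sqrt{\mathcal L}\big)\le-\eta\mathcal L+3\eta B\sqrt{\mathcal L}\;\mathbf 1\{\sqrt{\mathcal L}\le3B/2\}.$$

Within one task, $\sqrt{\mathcal L}$ is multiplied by at most $1-\alpha/2$ per step. The last term therefore sums to at most $9\eta B^2/\alpha$, whatever the task's initial loss. As long as all previous iterates are in the ball,
$$\|W-W^{(0)}\|^2+\eta\sum_{\text{previous steps}}\mathcal L\le\frac{9\eta KB^2}\alpha\le\frac{CKn^2\log m}{m\phi}\le\omega^2 .$$
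By induction no iterate leaves the ball, and all the claims follow. ∎

### A.2 Proof of Theorem 3.6

Write the inputs as $x_1(0)$ and $x_1(\rho)$, where $\phi\le\rho\le2\phi$, and work on $\mathcal E_\rho$. Choose $c_0$ with $4C_0c_0^2\le1$.

While the run is admissible, (4.3) shows that the two values of $f$ differ by at most $C_0\rho^2\sqrt m\le1$. The loss is therefore at least $1/8$.

Write the residuals as $Y\pm Z$. Then $|Z|\le\frac32m^{-1/2}\le C\rho^2$, and initially $|Y|\le C\rho^{1.31}$. By (4.5), the first $\phi^{-1.005}/\gamma$ steps have kicks of total size at most $C\rho^{0.995}$. So the run stays admissible. ∎

## B Proof of Lemmas in Section 4

Set
$$\Lambda=\rho^{0.99},\qquad\beta=\rho^{0.32},\qquad k=\lfloor\rho^{0.65}m\rfloor .$$
Let $\|y\|_{(k)}$ be the largest Euclidean norm of $k$ coordinates of $y$. This is a norm. We write $\bar y=\sqrt m\,y$.

Stack the preactivations of all layers in $z\in\mathbb R^{Lm}$, and let $D=\operatorname{diag}\mathbf 1\{z>0\}$. Let $g$ stack the derivatives of $F$ with respect to the nodes' outputs. Let $\mathbf W$ be the block subdiagonal matrix with blocks $W_2,\dots,W_L$. Placing $W_1x$ in the first block and $v$ in the last, we have
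$$z=\mathbf WDz+W_1x,\qquad g=\mathbf W^\top Dg+v/\sqrt m,\qquad\nabla_{W_l}F=(Dg)_l\,h_{l-1}^\top, \tag{B.1}$$
where $h_l=(Dz)_l$ and $h_0=x$.

A superscript $s$ denotes the value at $(W^{(0)},x_s(0))$. Define
$$R_s=(I-\mathbf W^{(0)}D^s)^{-1},\qquad P_s=R_s\mathbf W^{(0)},\qquad J_s\Delta=R_s\,(\Delta_lh^s_{l-1})_{l\le L}.$$
Then $a^s=R_sW_1^{(0)}\dot x_s(0)$. The following lemma, proved in Appendix C, defines $\mathcal E_\rho$.

**Lemma B.1.** With probability at least $1-m^{-2}$, the following hold for $s,s'\in\{1,2\}$.

(a) $\|W_l^{(0)}\|_2\le C$, $\|v\|\le C\sqrt m$, and $|F^s|+\|\nabla_xF^s\|\le Cm^{-1/2}\log m$.

(b) In each layer, the average of $\psi(\bar z^s_j,\bar a^s_j,\bar g^s_j)$ is within $m^{-0.3}$ of the mean of $\psi$ under $N(0,\operatorname{diag}(2,2,1))$. Here $\psi$ is any monomial of degree at most two times the indicator of an intersection of at most six halfspaces.

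(c) At most $C\rho^{1.8}m$ nodes have both $|\bar z_j^1|\le\rho^{0.9}$ and $|\bar z^2_j|\le\rho^{0.9}$.

(d) There are diagonal matrices $\Theta_{ss'}$, with $\|\Theta_{ss'}\|_2\le L$ and $(\Theta_{ss})_{jj}=l(j)$, such that for all $k$-sparse unit vectors $e,e'$, each of the following is $O(\beta)$:
$$\langle e',P_se\rangle,\qquad\langle J_s^\top e,J_{s'}^\top e'\rangle-\langle e,\Theta_{ss'}e'\rangle,\qquad\langle J_s^\top e,\nabla F^{s'}\rangle,\qquad\langle\nabla F^s,\nabla F^{s'}\rangle-H_{ss'} .$$

Note that $m^{-0.3}\le\rho^{1.15}$. Splitting the coordinates at the threshold $C\sqrt{\log(1/\zeta)}$, part (b) gives
$$\sum_{j\in\mathcal S}\big((a^s_j)^2+(g_j^s)^2\big)\le C\zeta\log(1/\zeta)\qquad\text{if }|\mathcal S|\le\zeta m,\quad\tau\le\zeta\le\tfrac12. \tag{B.2}$$
In particular, $\|a^s\|_{(k)}$ and $\|g^s\|_{(k)}$ are at most $\beta$.

### B.1 Proof of Lemma 4.1

Apply Lemma B.1(b), after splitting according to the signs of $a$ and $g$. Under the Gaussian law, the conditional probability of $-z/a\in I$ given $(a,g)$ is at most $C|a||I|$. It is at least $c|I|$ when $1\le|a|\le2$. The variable $g$ is symmetric, has bounded density, and is independent of $(z,a)$. These facts give (a) and (b). Part (c) follows from (B.2). ∎

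### B.2 Proof of Lemma 4.2

Write $\Delta=W-W^{(0)}$. Gradients of $F$ have norm at most $C$ while $\|\Delta\|\le1$, so an admissible run has $\|\Delta\|\le C\Lambda$. Consider any weights in this ball and any input $x_s(t)$ with $t\in[0,\rho]$.

We have $\|z-z^s\|\le C\Lambda$. At most $C\rho^{0.66}m$ nodes have $|\bar z^s_j|\le\rho^{0.66}$. Among the others, at most $C\Lambda^2m/\rho^{1.32}=C\rho^{0.66}m$ can change sign. Hence $D-D^s$ has at most $k$ nonzero entries.

Put $e=(D-D^s)g$ and $\hat e=(D-D^s)g^s$. By (B.1),
$$g=g^s+P_s^\top e+O(\|\Delta\|),\qquad Dg=D^sg^s+R_s^\top e+O(\|\Delta\|).$$
Lemma B.1(d) gives $\|e-\hat e\|\le C\beta\|e\|+C\Lambda$. Since $\|\hat e\|\le\beta$, we obtain $\|e\|\le C\beta$ and $\|e-\hat e\|\le C\beta^2$. Therefore
$$\nabla F=\nabla F^s+J_s^\top\hat e+O(\beta^2)=\nabla F^s+O(\beta), \tag{B.3}$$
$$\partial_tF=\langle(Dg)_1,W_1\dot x_s(t)\rangle=\langle e,a^s\rangle+O\big(\|\Delta\|+\rho\beta+m^{-1/2}\log m\big). \tag{B.4}$$

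These derivatives may be integrated along segments and arcs. Indeed, for any Lipschitz scalar function $z$, we have $(\sigma\circ z)'=\mathbf 1\{z>0\}z'$ almost everywhere.

Integrating (B.3) along a step gives the stated change of $F$. Summing over the steps, and using (B.4) at $W^{(0)}$, gives
$$F(x_s(t))=(Hq)_s+O(\Lambda\beta).$$
A step at site $s$ thus replaces $q_s$ by $q_s-\gamma(Hq)_s+O(\gamma\Lambda\beta)$. The absolute value of this is at most
$$\big(1-\gamma(1-\kappa)L/2\big)\|q\|_\infty+C\gamma\Lambda\beta .$$
By induction, $\|q\|_\infty\le C\Lambda\beta=C\rho^{1.31}$. The bounds on $F$ and on the kicks follow. ∎

### B.3 Proof of Lemma 4.3

Sum (B.3) over all previous kicks, writing $s'$ for the site of a kick:
$$\Delta=q_1\nabla F^1+q_2\nabla F^2+\sum_{\rm kicks}u\,J_{s'}^\top\hat e+O(\Lambda\beta^2). \tag{B.5}$$
In particular, $\|\Delta\|\le C\Lambda\beta$. The forward equation in (B.1) gives
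$$z=z^s+ta^s+J_s\Delta+P_s(D-D^s)z+O(\Lambda^2).$$
On a coordinate that changes sign, $|z_j|\le|z_j-z_j^s|$. Hence
$$\|(D-D^s)z\|\le\|z-z^s\|_{(k)}\le C\Lambda\beta+C\beta\|(D-D^s)z\| ,$$
and so $\|(D-D^s)z\|\le C\Lambda\beta$.

Substitute (B.5) into the forward equation and apply Lemma B.1(d). This gives $\|z-z^*\|_{(k)}\le C\Lambda\beta^2=C\rho^{1.63}$, where
$$z_j^*=z_j^s+ta_j^s+\sum_{\rm kicks}u\,(\Theta_{ss'})_{jj}\,g_j^{s'}\,(D_{jj}-D^{s'}_{jj}). \tag{B.6}$$
In the sum, $D$ is evaluated at the time and input of each kick.

Call $j$ *faulty* at a given time and input if $|\bar z_j-\bar z_j^*|>\rho^{1.03}$. If $N$ nodes are faulty, then $\min\{N,k\}\rho^{2.06}\le C\rho^{3.26}m$. Hence $N\le C\rho^{1.2}m$.

Call $j$ *regular* if all of the following hold:

1. The kicks at which it is faulty have total size at most $\rho^{1.05}$.
2. At both sites, $|\bar a^s_j|,|\bar g^s_j|\le\rho^{-0.005}$ and $|\bar z^s_j|>2\tau$.
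3. At one site at least, $|\bar z_j^s|>\rho^{0.9}$.

By Markov's inequality, at most $C\rho^{0.99+1.2-1.05}m=C\rho^{1.14}m$ nodes violate condition 1. By Lemma B.1(b) and (c), at most $C\tau m$ violate the others. Let $\mathcal M$ consist of the regular nodes with $|\chi_j^0|\le2\rho$. For a regular node there are three cases.

*Case 1: $|\bar z^s_j|>\rho^{0.9}$.* By (B.6), $|\bar z^*_j-\bar z^s_j|\le C\rho^{0.985}$. So $D_{jj}=D^s_{jj}$ at site $s$ whenever $j$ is not faulty. Also $j\notin\mathcal M$.

In the remaining cases, Case 1 applies at the other site. The kicks there thus contribute only $O(\rho^{1.045})$ to $\bar z_j^*$.

*Case 2: $|\bar z^s_j|\le\rho^{0.9}$ and $|\chi_j^0|>2\rho$.* Then $\bar z^s_j+t\bar a^s_j$ has the sign of $\bar z_j^s$ and magnitude greater than $\tau$. By induction over the steps, only faulty kicks contribute to the sum in (B.6), and their contribution to $\bar z_j^*$ is $O(\rho^{1.045})$. Again $D_{jj}=D^s_{jj}$ whenever $j$ is not faulty.

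*Case 3: $j\in\mathcal M$.* Then $|\bar a_j^s|>\rho^{0.01}$, which bounds $|\lambda_j|$. At site $s$ we have
$$D_{jj}-D_{jj}^s=\operatorname{sign}(a_j^s)\big(\iota_j(t)-\mathbf 1\{\chi_j^0<0\}\big).$$
Together with (4.1) and the bound on $q_s$, this turns (B.6) into
$$\bar z_j^*=\bar a_j^s(t-\chi_j)+O(\rho^{1.045}).$$
If $|t-\chi_j|>\tau$, the main term exceeds $\rho^{1.02}$ in magnitude. So (4.2) holds unless $j$ is faulty.

This proves (a) and (b).

By (b) and Lemma 4.1(a), $D-D^s$ has at most $C\rho m$ nonzero entries. Then (B.2) gives
$$|\langle e-\hat e,a^s\rangle|\le C\beta^2\sqrt{\rho\log(1/\rho)}=o(\rho).$$
Hence (B.4) becomes
$$\partial_tF=\sum_jw_j\big(\iota_j(t)-\mathbf 1\{\chi_j^0<0\}\big)+o(\rho).$$
By (b) and Lemma 4.1(c), we may restrict the sum to $\mathcal M$. By Lemma 4.1(b), we may replace $\mathbf 1\{\chi_j^0<0\}$ by $\mathbf 1\{\chi_j^0<t\}$, and the resulting sum has magnitude at most $4C_1\rho+o(\rho)$. This proves (c).

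Part (d) follows from (B.3) and (B.2), since $\beta^4\le\tau$. ∎

### B.4 Proof of Lemma 4.4

After multiplication by $|\lambda_j|$, each of the following is $o(\tau)$: a single kick, any change in $q_s$, and any collection of kicks of size $O(\rho^{1.05})$.

(a) While $\chi_j$ stays more than $\tau$ from $I$ on one side, (4.2) makes $\iota_j$ constant, apart from the exceptional kicks. By (4.1), the net motion over such a stretch is $o(\tau)$. Both claims follow.

(b) Let $\lambda_j<0$. Over a stretch in which $\chi_j>p+\tau$, the motion is
$$|\lambda_j|\sum_{\text{kicks at }p'}u\,\iota_j+o(\tau)\ge-o(\tau).$$
Over a stretch in which $\chi_j<p'-\tau$, it is
$$|\lambda_j|\Big(\text{change in }q_s-\sum_{\text{kicks at }p}u\,(1-\iota_j)\Big)+o(\tau)\ge-o(\tau).$$
Every interval of length $2\tau$ lies in one of these two regions. So $\chi_j$ cannot fall more than $\tau$ below any earlier value.

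Suppose it starts at or beyond $p+3\tau$ and never reaches $p'-\tau$. It then stays in $(p+\tau,p'-\tau)$, where (4.1) moves it by $|\lambda_j|Q-o(\tau)>|I|$, a contradiction. Once it reaches $p'-\tau$, it stays at or beyond $p'-2\tau$.

For $\lambda_j>0$, the motions have the opposite sign and the argument is the same. ∎

### B.5 Proof of Lemma 4.5

By Lemma 4.2, a step on a one-example task multiplies its residual by $1-\gamma(L/2+O(\beta))\in(0,1)$. So its kicks share a sign. If the initial residual is $r$, summing the geometric series shows that the kicks total
$$-\frac2L\big(\theta+O(\beta)\big)r,\qquad\theta=1-(1-\gamma L/2)^T\in[1/3,1],$$
uniformly in $\gamma$ and $T$.

Let $X$ and $Y$ be the mean residuals at the source and at $p,p'$. Up to errors $O(\beta(|X|+|Y|+V+|U|))$, the four tasks of a cycle subtract from $(X,Y)$, in turn,
$$\theta(X+V)(1,\kappa),\qquad\theta(Y+U)(\kappa,1),\qquad\theta(X-V)(1,\kappa),\qquad\theta(Y-U)(\kappa,1).$$
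They change $V$ by an amount of the same order as these errors.

First drop the errors, set $U=0$, and hold $V$ fixed. Let $G=\begin{pmatrix}1&\kappa\\\kappa&1\end{pmatrix}$. The homogeneous parts of the two kinds of update decrease $(X,Y)G^{-1}(X,Y)^\top$ by $\theta(2-\theta)X^2$ and $\theta(2-\theta)Y^2$ respectively. Both decreases vanish only at the origin. By compactness, a cycle contracts this norm by a factor $1-c$, uniformly in $\theta$.

Put $\vartheta=\theta/(2-\theta)$ and
$$\alpha=-\frac{\vartheta V}{1+\vartheta^2\kappa^2},\qquad\alpha'=\frac{\vartheta^2\kappa V}{1+\vartheta^2\kappa^2}.$$
Substitution shows that the orbit starting from $-G(\alpha,\alpha')^\top$ is periodic. The first two tasks add $2\alpha(1,\kappa)$ and $2\alpha'(\kappa,1)$, and the last two subtract these vectors. On this orbit the kicks at $p'$ total $4\alpha'/L\ge cV$, and those at $p$ total $-4\alpha'/L$.

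For the actual dynamics, let $d_i$ be the distance, at the start of cycle $i$, from the periodic starting point for the current value of $V$. Lemma 4.2 gives $d_1\le C\rho^{1.31}$, and the preceding estimates give
$$d_{i+1}\le(1-c+C\beta)d_i+Cc_*V_- .$$
Hence $d_i\le\varepsilon_i+Cc_*V_-$. The total kick of each task differs from its periodic value by at most $C(d_i+c_*V_-)$. Taking $c_*$ small proves the lemma. ∎

## C Proof of Lemma B.1

We use Gaussian conditioning on the forward pass, as in Yang (2020), together with a union bound over sparse vectors, as in Allen-Zhu et al. (2019) and Zou et al. (2020). All weights here are at initialization. Put $\beta_*=m^{-1/2}\log m$. The bounds on $\|W_l\|_2$ and $\|v\|$ are standard.

**Forward pass.** Write $\dot h_l^s=D_l^sa_l^s$ and $\dot h_0^s=\dot x_s(0)$. Given the earlier layers, the rows of $\sqrt m(z^1_l,a^1_l,z_l^2,a_l^2)$ are independent centered Gaussians. Their covariance is twice the Gram matrix of $h^1_{l-1},\dot h^1_{l-1},h^2_{l-1},\dot h^2_{l-1}$.

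By Bernstein's inequality and induction on $l$, the following hold up to errors $O(\beta_*)$, with probability at least $1-m^{-3}$:
$$\|h_l^s\|^2=\|\dot h_l^s\|^2=\tfrac2m\operatorname{tr}D_l^s=1,\qquad\langle h_l^s,\dot h_l^s\rangle=0,$$
$$\langle h_l^1,h_l^2\rangle=\kappa_l,\qquad\tfrac2m\operatorname{tr}(D_l^1D_l^2)=\pi_l .$$
Here $\kappa_0=\mu^2$. For standard Gaussians $Z,Z'$ with correlation $\kappa_{l-1}$, we set $\kappa_l=2\,\mathbb E[\sigma(Z)\sigma(Z')]$ and $\pi_l=2\,\mathbb P(Z>0,Z'>0)$. All these constants lie in $(0,1)$. In particular, $(\bar z_j^1,\bar z_j^2)$ has a bounded conditional density, and a Chernoff bound gives (c).

For $l\ge2$, let $U_l$ be an orthonormal basis for the span of the four vectors from layer $l-1$. We may construct
$$W_l=Y_lU_l^\top+\tilde W_l(I-U_lU_l^\top),$$
where $Y_l$ and $\tilde W_l$ are independent with $N(0,2/m)$ entries. All forward quantities are functions of $W_1,Y_2,\dots,Y_L$. Condition on these matrices. Outside an event of probability $m^{-3}$, every column of every $Y_l$ has Euclidean norm at most $C$ and $\|\cdot\|_{(k)}$-norm at most $\beta$.

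**Backward pass.** Fix a $k$-sparse unit vector $e$ supported in layer $l$. Define a chain by
$$b_l=e,\qquad y_{i-1}=W_i^\top b_i,\qquad b_{i-1}=D^s_{i-1}y_{i-1}.$$
The nonzero blocks of $P_s^\top e$ are the $y_i$, and those of $J_s^\top e$ are $b_i(h^s_{i-1})^\top$. The *output chain*, started from $y_L=v/\sqrt m$, gives $g^s$ and $\nabla F^s$ in the same way.

Define $\tilde y_i,\tilde b_i$ by the same recursion with $\tilde W_i$ in place of $W_i$. Given the higher layers, $\tilde y_{i-1}$ is an isotropic Gaussian with coordinate variance $2\|\tilde b_i\|^2/m$. With probability $1-Ce^{-cm\beta^2}$, its inner products with boundedly many previously determined bounded vectors are therefore $O(\beta)$. Since
$$(W_i-\tilde W_i)^\top\tilde b_i=U_i\big(Y_i^\top\tilde b_i-U_i^\top\tilde y_{i-1}\big),$$
induction gives $\|y_i-\tilde y_i\|=O(\beta)$. At the first step we use sparsity to bound $Y_l^\top e$.

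For two chains at sites $s,s'$, Bernstein's inequality gives, with the same probability,
$$\langle\tilde b_{i-1},\tilde b'_{i-1}\rangle=\tfrac2m\operatorname{tr}(D^s_{i-1}D^{s'}_{i-1})\,\langle\tilde b_i,\tilde b_i'\rangle+O(\beta).$$
The initial value of this recursion is:

- $\langle e,e'\rangle$ for two sparse chains starting in the same layer;
- $\frac1m\operatorname{tr}(D_L^sD_L^{s'})+O(\beta)$ for two output chains;
- $O(\beta)$ in all other cases.

Summing over the layers proves (d) for fixed $e,e'$, with $(\Theta_{ss})_{jj}=l(j)$, $H_{ss}=L/2$, and
$$(\Theta_{12})_{jj}=\sum_{i\le l(j)}\kappa_{i-1}\prod_{i\le i'<l(j)}\pi_{i'},\qquad H_{12}=\frac12\sum_{i\le L}\kappa_{i-1}\prod_{i\le i'\le L}\pi_{i'}\in(0,L/2).$$

The expressions in (d) that involve $e,e'$ are linear or bilinear. So it suffices to control them on $1/4$-nets for each choice of supports. There are $\exp(O(k\log(m/k)))$ pairs to consider, and $k\log(m/k)=o(m\beta^2)$. A union bound proves (d).

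**Empirical distribution.** For the output chains alone, run the same argument with $\beta_*$ in place of $\beta$. It gives $\|g_l^s-\tilde y_l\|=O(\beta_*)$. It also shows that $F^s=\langle y_L,h_L^s\rangle$ and $\nabla_xF^s=W_1^\top D_1^sg_1^s$ are $O(\beta_*)$, which completes (a).

In each layer, the triples $(\bar z^s_j,\bar a^s_j,\bar g^s_j)$ are now coupled to independent $N(0,\operatorname{diag}(2,2,1))$ triples with total squared error $O(\log^2m)$. So all entries are $O(\log m)$, and all but $\tilde O(m^{2/3})$ triples are within $m^{-1/3}$ of their partners.

For the independent triples, the Vapnik–Chervonenkis inequality gives (b) with error $\tilde O(m^{-1/2})$. A slab of width $m^{-1/3}$ has Gaussian measure $O(m^{-1/3})$. Passing back to the original triples therefore adds an error $\tilde O(m^{-1/3})$, which is $o(m^{-0.3})$. This proves (b). ∎

## References

- Allen-Zhu, Z., Li, Y. and Song, Z. (2019). A convergence theory for deep learning via over-parameterization. *ICML*.
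- Cao, Y. and Gu, Q. (2019). Generalization bounds of stochastic gradient descent for wide and deep neural networks. *NeurIPS*.
- Chen, Z., Cao, Y., Zou, D. and Gu, Q. (2021). How much over-parameterization is sufficient to learn deep ReLU networks? *ICLR*.
- Dohare, S. et al. (2024). Loss of plasticity in deep continual learning. *Nature*.
- Du, S., Lee, J., Li, H., Wang, L. and Zhai, X. (2019). Gradient descent finds global minima of deep neural networks. *ICML*.
- Holzmüller, D. and Steinwart, I. (2022). Training two-layer ReLU networks with gradient descent is inconsistent. *JMLR*.
- Ji, Z. and Telgarsky, M. (2020). Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*.
- Joudaki, A. et al. (2026). Barriers for learning in an evolving world: Mathematical understanding of loss of plasticity. arXiv:2510.00304.
- Lyle, C. et al. (2023). Understanding plasticity in neural networks. *ICML*.
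- Nguyen, Q. (2021). On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. arXiv:2101.09612.
- Noy, A. et al. (2021). A convergence theory towards practical over-parameterized deep neural networks. arXiv:2101.04243.
- Prakash, A. et al. (2026). Spectral collapse drives loss of plasticity in deep continual learning. arXiv:2509.22335.
- Williams, F. et al. (2019). Gradient dynamics of shallow univariate ReLU networks. *NeurIPS*.
- Yang, G. (2020). Tensor programs II: Neural tangent kernel for any architecture. arXiv:2006.14548.
- Zhang, T. et al. (2026). On the learning dynamics of two-layer linear networks with label noise SGD. arXiv:2603.10397.
- Zhao, R. et al. (2026). Rare gate disagreements can limit plasticity: When gradient flow mispredicts finite-batch SGD. arXiv:2610.11475.
- Zou, D., Cao, Y., Zhou, D. and Gu, Q. (2020). Gradient descent optimizes over-parameterized deep ReLU networks. *Machine Learning*.
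- Zou, D. and Gu, Q. (2019). An improved analysis of training over-parameterized deep neural networks. arXiv:1906.04688.
- *A theory of the effect of overparameterization on the loss of plasticity in continual learning* (2026). arXiv:2612.25645.
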